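# Eventually-monotone policies for stochastic games and nonlinear decision models with non-constant discounting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the discount functions under which optimal play in stochastic games and robust Markov decision processes settles down. For a positive summable $f$, three statements are equivalent:

- Every finite zero-sum stochastic game has convergent optimal Markov strategies.
- Every semialgebraic robust decision process has an eventually stationary optimal policy.
- Every polynomial in $f(n),\dots,f(n+\ell)$ has eventually constant sign.

Summable hyperbolic discounting meets this condition. The result rests on a general theorem: the decaying solution of a time-varying nonexpansive recursion, definable in any o-minimal structure, does not oscillate unless its data do.

**Keywords:** Stochastic Games, Robust Markov Decision Processes, Hyperbolic Discounting, O-minimal Structures, Hardy Fields

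## 1. INTRODUCTION

A constant discount factor makes a decision problem look the same at all times. This is why discounted Markov decision processes (MDPs) and zero-sum stochastic games have stationary optimal policies [16]. Under other discount functions an optimal plan depends on time, and one would like to know whether this dependence dies out.

For finite MDPs with several discount factors, Feinberg and Shwartz [10] found optimal policies that are *N-stationary*, that is, stationary from some time $N$ on. Carmon and Shwartz [8] extended this to "exponentially representable" discount functions, and showed that monotonicity of the discount function is not enough. Their class excludes the hyperbolic functions $(1+\alpha n)^{-\nu}$ and the power-law learning curves that motivated the question.

Less is known beyond finite MDPs. Altman, Feinberg and Shwartz [1] extended [10] to games of perfect information, and showed that N-stationarity fails with simultaneous moves or compact action sets. For risk-sensitive MDPs, N-stationarity is known under geometric discounting [13, 3].

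A second line of work keeps the discount factor constant and lets it tend to one. Bewley and Kohlberg [4] showed that values and optimal strategies of finite games are then given by Puiseux series. Their approach was carried to o-minimal structures in [6], and to robust MDPs in [11]. It works because the value is a fixed point, hence a definable function of the discount factor. With non-constant discounting the value solves a nonlinear difference equation, and the argument is lost. The results we know for games with general weights concern limit values and approximately optimal strategies [18, 15].

We prove non-oscillation for the difference equation itself, and so obtain the structure of exactly optimal policies in all these models. The rest of this section gives the model and the results. Section 2 proves the main theorem. Section 3 describes the discount functions to which it applies, and Section 4 shows that its hypothesis is necessary.

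### 1.1 Decision models

Fix an o-minimal structure on the real field [9]. This is a family of subsets of the spaces $\mathbb R^j$, called *definable*, which contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A map is definable if its graph is. The semialgebraic sets form one such structure, and adjoining the exponential function gives another, $\mathbb R_{\exp}$ [17].

Let $\mathbf X$ be a set of $d$ states, and let $|\cdot|$ be the maximum norm. Each state $x$ has a nonempty compact definable action set $\mathbf A(x)$. Time enters through a sequence of *data* $\theta_n\in\mathbb R^m$, for example $\theta_n=f(n)$. The optimality operator at time $n$ is
$$\Psi_n(u)(x)=\max_{a\in\mathbf A(x)}q_x(\theta_n,a,u),\qquad u\in\mathbb R^d .$$

**Definition 1.1.** *The model is* definable *if each $q_x$ is definable, the maxima are attained, and*
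$$|\Psi_n(u)-\Psi_n(u')|\le|u-u'|,\qquad \sum_n|\Psi_n(0)|<\infty. \tag{1}$$

By (1), the *values* $v_n=\lim_T\Psi_n\circ\cdots\circ\Psi_T(0)$ exist, and are the unique solution of
$$v_n=\Psi_n(v_{n+1}),\qquad v_n\to0. \tag{2}$$
The *conserving set* $\Gamma_n(x)$ consists of the maximizers of $q_x(\theta_n,\cdot,v_{n+1})$. A Markov policy is *conserving* if it always chooses from these sets.

**Example 1.2.** Let $\sum|f(n)|<\infty$, and let the total reward be $W=\sum_nf(n)r_n$, where $r_n$ is the reward at time $n$.

1. In a *finite zero-sum stochastic game*, $a$ is a mixed action of player 1 and
$$q_x=\min_j\sum_ia_i\Big[f(n)r(x,i,j)+\sum_yp(y|x,i,j)u(y)\Big].$$
2. In a *robust MDP* [12] the action sets are finite. At each time an adversary picks the transition law from a nonempty compact convex definable set $\mathbf P(x,a)$. Here $q_x=f(n)r(x,a)+\min_{p\in\mathbf P(x,a)}\sum_yp(y)u(y)$.
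3. In a finite *risk-sensitive MDP* the criterion is $\lambda^{-1}\log\mathbb E\exp(\lambda W)$, and $q_x=f(n)r(x,a)+\lambda^{-1}\log\sum_yp(y|x,a)\exp(\lambda u(y))$. This is definable in $\mathbb R_{\exp}$.
4. In an *MDP with compact action sets* and continuous definable $r,p$, we have $q_x=f(n)r(x,a)+\sum_yp(y|x,a)u(y)$.

In each case, backward induction and the vanishing of the tail of $W$ show that conserving policies are optimal. As in [8], optimality refers to the criterion evaluated at time $0$, for every initial state.

### 1.2 The main result

**Definition 1.3.** *A sequence $\theta$ is* tame *if, for every $\ell$ and every definable $Y$, the relation $(\theta_n,\dots,\theta_{n+\ell})\in Y$ holds either for all large $n$ or for no large $n$. For the semialgebraic structure we say* polynomially tame.

Thus $f$ is polynomially tame when, for every real polynomial $Q$, the sign ($+$, $0$ or $-$) of $Q(f(n),\dots,f(n+\ell))$ is eventually constant.

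**Theorem 1.4.** *In a definable model with tame data, the sequence $(\theta_n,v_n)$ is tame. Consequently:*

1. *There is a conserving Markov policy $\pi$ such that every coordinate of $\pi(x,n)$ is eventually monotone in $n$ and of constant sign. In particular, $\pi$ converges to a stationary policy.*
2. *If the action sets are finite, then $\Gamma_n(x)$ is eventually constant, and there is an N-stationary conserving policy.*

No recurrence or contraction assumption is made. Rewards, transition laws and ambiguity sets may all vary with $\theta_n$. For discount functions the hypothesis is exact.

**Theorem 1.5.** *For a positive summable discount function $f$, the following are equivalent.*

1. *$f$ is polynomially tame.*
2. *Every robust MDP with semialgebraic sets $\mathbf P(x,a)$ has an N-stationary optimal policy.*
3. *In every finite zero-sum stochastic game, both players have optimal Markov strategies with eventually constant supports and eventually monotone probabilities.*
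4. *In every finite zero-sum stochastic game, player 1 has an optimal Markov strategy that converges as $n\to\infty$.*

Unlike the proofs in [8, 10], ours gives neither a bound on $N$ nor an algorithm.

## 2. OPTIMAL POLICIES

We place the data in a maximal field $H$ of non-oscillating sequences, and prove that $v\in H^d$. If this fails, every approximation of $v$ from $H^d$ can be improved. We then find a set of least dimension that comes as close to $v$ as $H^d$ does, and correct it so that the recursion nearly preserves it. An orbit on the corrected set enlarges $H$, which is a contradiction.

Such fields of sequences are the discrete Hardy fields of Boshernitzan [7], and Lemma 2.1(b) is a form of the classical extension by a first-order equation. The use of a minimal set is modelled on Kaplansky's treatment of pseudo-Cauchy sequences [14, 2].

### 2.1 A field of sequences

In this section we identify sequences that agree for large $n$, and relations between sequences are meant for all large $n$. Write
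$$y^-_n=y_{n-1},\qquad \nabla y=y^--y .$$

By Zorn's lemma, the coordinates of $\theta$ lie in a set $H$ of real sequences that is maximal subject to every finite tuple from $H$ being tame. By maximality, $H$ contains the constants, and is closed under definable functions and under shifts in both directions. So $H$ is an ordered field, and its members are eventually monotone.

A definable set $Y'$ and a tuple $h$ from $H$ give *sections* $Y_n=\{y:(h_n,y)\in Y'\}$. They also give the *$H$-definable* set
$$Y=\{y\in H^j: y_n\in Y_n\text{ for all large }n\}.$$
Replacing $h$ by $h^-$ gives a set $Y^-$. We use the same notation for maps, so that $G^-(y^-)=G(y)^-$.

A first-order statement about $H$-definable objects holds in $H$ exactly when it holds for their sections at all large $n$. This *transfer principle* follows by induction on formulas, with tameness handling negation and definable choice handling the existential quantifier.

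Hence $H$ is itself o-minimal, and we may use the following facts from [9] in $H$:

- definable choice and $C^1$ cell decomposition are available;
- the intermediate, mean and extreme value theorems hold for definable functions;
- definable maps do not increase dimension;
- $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty definable $Y$.

A positive member of $H$ that tends to zero is strictly decreasing. Applying this to the coordinates of $\varepsilon\pm y$, and to $\varepsilon/\varepsilon'$, gives two rules for $\varepsilon,\varepsilon'\in H$ and $y\in H^j$:
$$|y|\le\varepsilon,\ \ \varepsilon\to0\quad\Longrightarrow\quad|\nabla y|\le\nabla\varepsilon, \tag{3}$$
$$\varepsilon,\varepsilon'>0,\ \ \varepsilon=o(\varepsilon')\quad\Longrightarrow\quad \varepsilon^-/\varepsilon\ge(\varepsilon')^-/\varepsilon'. \tag{4}$$

Say that a sequence $y$ *decides* $Y$ if $y_n\in Y_n$ for all large $n$ or for no large $n$.

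**Lemma 2.1.** *Let $G$ be $H$-definable, and let $y$ be a sequence in $\mathbb R^j$ with $y_{n-1}=G_n(y_n)$ for large $n$. Then $y\in H^j$ in each of these cases:*

*(a) $y$ decides every $H$-definable subset of $H^j$;*

*(b) $j=1$ and $G:H\to H$ is nondecreasing.*

**Proof.** (a) Let $h$ be a tuple from $H$. By the recursion, a definable condition on $(h,y)$ at times $n,\dots,n+\ell$ can be written as $y_{n+\ell}\in Y_{n+\ell}$ with $Y$ an $H$-definable set. So $(h,y)$ is tame, and maximality applies.

(b) By (a) and o-minimality, it suffices to show that $y-h$ has eventually constant sign for each $h\in H$. If $G(h)<h^-$, then for large $n$ the inequality $y_n\le h_n$ implies $y_{n-1}<h_{n-1}$. Hence $y<h$ or $y>h$. The case $G(h)>h^-$ is symmetric. If $G(h)=h^-$, each of $y_n\le h_n$ and $y_n\ge h_n$ propagates backward, so each holds for all large $n$ or for no large $n$. □

In particular, the sequence $n$ belongs to $H$. If $b\in H$ is summable, then $(\Sigma b)_n=\sum_{i>n}b_i$ defines a member of $H$, and $\nabla\Sigma b=b$.

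### 2.2 Improving an approximate solution

Let $\Phi$ be the nonexpansive $H$-definable map with sections $\Phi_n=\Psi_{n-1}$, so that $v_{n-1}=\Phi_n(v_n)$. The *residual* of $w\in H^d$ is
$$\rho(w)=|\Phi(w)-w^-|\in H.$$
We have $|v-w|^-\le|v-w|+\rho(w)$. So if $w\to0$ and $\rho(w)$ is summable, then
$$|v-w|\le\Sigma\rho(w). \tag{5}$$

**Lemma 2.2.** *Let $w\in H^d$, $w\to0$ and $w\ne v$. There are $e\in H^d$ and a positive $\varepsilon\in H$, with $\varepsilon\to0$, such that*
$$\varepsilon/2\le|e|\le\varepsilon,\qquad \rho(w+e)=o(\nabla\varepsilon).$$
*In particular, $|v-w-e|=o(\varepsilon)$ and $|v-w|\ge\varepsilon/3$.*

**Proof.** Put $F(y)=\Phi(w+y)-w^-$. By (5), $F(0)\ne0$. For $0\le\gamma<1$ let $u(\gamma)$ be the unique solution of $u=F(\gamma u)$. It satisfies $|u(\gamma)|\le|F(0)|/(1-\gamma)$. For $\gamma'\le\gamma$, nonexpansiveness gives
$$(1-\gamma')\,|u(\gamma')-u(\gamma)|\le(\gamma-\gamma')\,|u(\gamma)|.$$
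Therefore $\phi(\gamma)=\max_{[0,\gamma]}|u|$ is positive, continuous and nondecreasing, and $|u|\le\phi\le2|u|$.

We look for $\varepsilon$ with $\phi(\varepsilon/\varepsilon^-)=\varepsilon^-$. Define
$$G(s)=\inf\{t>s:\phi(s/t)\le t\}\qquad(s\ge0),$$
and $G(s)=G(0)$ for $s<0$. This map is $H$-definable, positive and nondecreasing. It satisfies $G(cs)\le cG(s)$ for $c\ge1$, so it is continuous on $s>0$.

Let $b=|\Phi(0)|+|\nabla w|$. It is summable, since the coordinates of $w$ are monotone. It is positive, since otherwise $w=0$ and $F(0)=0$. Put $R=\Sigma b\ge|w|$. For $\gamma=R/R^-$ and $u=u(\gamma)$,
$$u+w^-=\Phi\big(\gamma(u+w^-)+(1-\gamma)w^--\nabla w\big).$$
Hence $|u+w^-|\le b/(1-\gamma)+R^-=2R^-$. It follows that $\phi(\gamma)\le6R^-$, and so $G(6R)\le6R^-$.

Run the real recursion $s_{n-1}=G_n(s_n)$ backward from $s_T=0$. For each large $n$, the resulting $s_n$ is nondecreasing in $T$ and at most $6R_n$. The limits $\varepsilon_n$ are positive, tend to zero, and satisfy the recursion. By Lemma 2.1(b), $\varepsilon\in H$. Thus $G(\varepsilon)=\varepsilon^->\varepsilon$, and continuity of $\phi$ gives $\phi(\varepsilon/\varepsilon^-)=\varepsilon^-$.

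Now take $\gamma=\varepsilon/\varepsilon^-$ and $e=\gamma u(\gamma)$. Then $\varepsilon/2\le|e|\le\varepsilon$ and $F(e)=\varepsilon^-e/\varepsilon$. Therefore
$$\frac{\rho(w+e)}{\nabla\varepsilon}=\frac{|F(e)-e^-|}{\nabla\varepsilon}=\frac{|\nabla(e/\varepsilon)|}{1-\gamma}.$$
The last numerator is summable, because $e/\varepsilon$ has bounded monotone coordinates. The denominator is not summable, because the partial products of $\gamma_n$ tend to zero. The quotient lies in $H$, so it has a limit in $[0,\infty]$, and this limit must be $0$. The final assertions follow from (5). □

**From here to the end of the proof we suppose that $v\notin H^d$.**

Call $\varepsilon\in H$ a *scale* if $\varepsilon\to0$ and $|v-w|\le\varepsilon$ for some $w\in H^d$. Scales are positive, and $\Sigma|\Phi(0)|$ is one. Apply Lemma 2.2 to such a $w$. The sequence it produces is at most $3\varepsilon$, so by (3) we may fix, for each scale $\varepsilon$, a point $w_\varepsilon\in H^d$ with
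$$|v-w_\varepsilon|=o(\varepsilon),\qquad\rho(w_\varepsilon)=o(\nabla\varepsilon). \tag{6}$$

Thus positive real multiples of scales are scales. Also $\Sigma\rho(w_\varepsilon)$ is a scale, so all sufficiently small scales are $o(\varepsilon)$. By the last assertion of Lemma 2.2, no point of $H^d$ is within every scale of $v$.

We are in the *fast case* if some scale satisfies $\varepsilon^-\ge10\varepsilon$. By (4), all sufficiently small scales then do. Otherwise we are in the *slow case*.

**Lemma 2.3.** *In the slow case there is a positive $\kappa\in H$ such that:*

*(a) $\nabla\varepsilon\ge\kappa\varepsilon$ for all sufficiently small scales $\varepsilon$;*

*(b) for each scale $\varepsilon$, all sufficiently small scales $\varepsilon'$ satisfy $\nabla\varepsilon'\le\kappa\varepsilon$.*

**Proof.** Choose a scale $\varepsilon_0$, taking one whose square is not a scale if this is possible. Put $\kappa=\nabla\varepsilon_0/\varepsilon_0<9$. Part (a) follows from (4). By (3), for (b) it suffices to find one $\varepsilon'$, and we may assume $\varepsilon\le\varepsilon_0$.

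If $\varepsilon_0^2$ is not a scale, then $\varepsilon_0^2=o(\varepsilon)$. By (4), $\varepsilon^-/\varepsilon\le(1+\kappa)^2\le1+11\kappa$, so $\varepsilon'=\varepsilon/11$ works. Otherwise squares of scales are scales, and
$$\nabla(\varepsilon^2)\le11\varepsilon\nabla\varepsilon\le11\varepsilon\nabla\varepsilon_0=11\varepsilon_0\kappa\varepsilon\le\kappa\varepsilon. \qquad\square$$

### 2.3 A set of least dimension

A subset of $H^d$ *approaches* $v$ if, for every scale $\varepsilon$, it has a point within $\varepsilon$ of $v$. If a finite union approaches $v$, so does one of its members. Let $k$ be the least dimension of an $H$-definable set that approaches $v$. Then $1\le k\le d$.

Apart from a set of smaller dimension, a $k$-dimensional $H$-definable set is a finite union of graphs $\chi(U)$ of the following kind:

- $U\subset H^k$ is open, and $\chi:U\to H^d$ is $H$-definable and $C^1$;
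- $\Pi\circ\chi$ is the identity for a coordinate projection $\Pi$;
- the partial derivatives of $\chi$ are bounded by $1$.

To see this, split each $C^1$ cell according to which $k\times k$ minor of a tangent basis is largest in absolute value. Then decompose again, with the corresponding coordinates placed first. The bound is Cramer's rule.

Fix such a graph that approaches $v$. Put $z=\Pi v$ and, for each scale $\varepsilon$,
$$\mathcal N(\varepsilon)=\{\xi\in H^k:|\xi-z|\le\varepsilon\}.$$
These sets are nonempty, convex and nested. A statement holds *near $z$* if it holds on one of them.

A *central ball* is a closed ball of $H^k$ that contains some $\mathcal N(\varepsilon)$. Every $\mathcal N(\varepsilon)$ contains a central ball: take radius $\varepsilon/2$ and a center in $\mathcal N(\varepsilon/4)$. The sections of this ball contain $z_n$ for large $n$.

A map $g$ with values in $H^j$, not necessarily definable, is *negligible* if for each scale $\varepsilon$ we have $|g|\le\varepsilon$ near $z$.

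**Lemma 2.4.** *Let $\eta>0$ be real.*

*(a) $\chi$ is defined near $z$, and for each scale $\varepsilon$ we have $|\chi-v|\le\varepsilon$ near $z$.*

*(b) For every $H$-definable $Y\subset H^k$, either $Y$ or its complement contains all points near $z$. If $\dim Y<k$, it is the complement.*

*(c) An $H$-definable map that is bounded near $z$ by a real constant is, near $z$, within $\eta$ of a real vector.*

*(d) A negligible $H$-definable map is $\eta$-Lipschitz near $z$.*

**Proof.** (a) Take $\xi\in U$ with $|\chi(\xi)-v|\le\varepsilon$. Then $\xi\in\mathcal N(\varepsilon)$. If $\mathcal N(\varepsilon)\not\subset U$, follow a segment in $\mathcal N(\varepsilon)$ from $\xi$ to its first point outside $U$. The limit of $\chi$ there lies in $\overline{\chi(U)}\setminus\chi(U)$, within $(2k+1)\varepsilon$ of $v$. That set has dimension less than $k$, so this cannot happen for every $\varepsilon$. Once $\mathcal N(\varepsilon)\subset U$, we have $|\chi-v|\le(2k+1)\varepsilon$ on $\mathcal N(\varepsilon)$.

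(b) If $\dim Y<k$, then $\chi(Y\cap U)$ does not approach $v$. By (a), $Y$ misses some $\mathcal N(\varepsilon)$. For general $Y$, apply this to the boundary of $Y$, and use the convexity of $\mathcal N(\varepsilon)$.

(c) Cover the range by finitely many balls of radius $\eta$ with real centers, and apply (b) to their preimages.

(d) It suffices to treat a scalar map $g$ and show that $|\partial_ig|\le\eta/k$ near $z$. If this fails, then by (b) there is a central ball on which $g$ is $C^1$ and, after a change of sign, $\partial_ig>\eta/k$. For each small scale $\varepsilon$, take a point of $\mathcal N(\varepsilon)$ where $|g|\le\varepsilon$. Moving by at most $k\varepsilon/\eta$ along the $i$th axis, we reach a zero of $g$. So the zero set of $g$ in the ball meets every $\mathcal N(\varepsilon)$. It has dimension less than $k$, contrary to (b). □

Fix $\eta=1/100$. Apply (c) to the derivative of $\chi$, with tolerance $\eta/k$. This gives a real matrix $L$ and a central ball $B_0\subset U$ such that
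$$|\chi(\xi)-\chi(\xi')-L(\xi-\xi')|\le\eta|\xi-\xi'|\qquad(\xi,\xi'\in B_0). \tag{7}$$
Since $L$ is real, (7) also holds for $\chi^-$ on $B_0^-$.

### 2.4 Correcting the set

In the slow case, being close to $v$ does not make the residual small enough. The next lemma repairs this without raising the dimension. We first remove the part of the error that is transverse to the graph. Nonexpansiveness then rules out a tangential part.

**Lemma 2.5.** *In the slow case there is a negligible $H$-definable map $e$ such that, with $\tilde\chi=\chi+e$, the map*
$$t(\xi)=\kappa^{-1}\big(\Phi(\tilde\chi(\xi))-\tilde\chi(\xi)^-\big)$$
*is negligible.*

**Proof.** For $\xi\in B_0$, let $\delta(\xi)$ be the minimum of
$$|e|+\kappa^{-1}\big|\Phi(\chi(\xi)+e)-\chi^-(\zeta)-e\big|$$
over $(e,\zeta)\in H^d\times B_0^-$. Choose minimizers $e(\xi),\zeta(\xi)$ that are $H$-definable in $\xi$.

*Step 1: $\delta$ is negligible.* Given a scale $\varepsilon$, take a scale $\varepsilon'\le\varepsilon$ with $\nabla\varepsilon'\le\kappa\varepsilon$, and put $w=w_{\varepsilon'}$. Try $e=w-\chi(\xi)$ and $\zeta=\xi^-$. Near $z$ we have $|e|\le\varepsilon'$, and
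$$\Phi(\chi(\xi)+e)-\chi^-(\zeta)-e=(\Phi(w)-w^-)+\nabla e .$$
By (3) and (6), $\delta\le3\varepsilon$ near $z$. So $\delta$ is negligible, and hence so is the minimizer $e(\xi)$.

Consider the chord $c(\xi)=\chi^-(\zeta(\xi))-\chi^-(\xi^-)$. We have
$$\kappa t(\xi)-c(\xi)=\big[\Phi(\tilde\chi(\xi))-\chi^-(\zeta(\xi))-e(\xi)\big]-\nabla(e(\xi)).$$
By (3) and Lemma 2.3(b), $t-c/\kappa$ is negligible.

*Step 2: if $t$ is not negligible, its direction is nearly constant and nearly tangent.* Write $\hat y=y/|y|$, and note that $|\hat y-\hat y'|\le2|y-y'|/|y'|$.

Suppose that for some scale $\varepsilon_1$, every $\mathcal N(\varepsilon)$ has a point where $|t|>2\varepsilon_1$. Take a scale $\varepsilon_2$ with $\nabla\varepsilon_2\le\eta\kappa\varepsilon_1$. The map $t$ need not be $H$-definable, but
$$t_0(\xi)=\kappa^{-1}\big(\Phi(\tilde\chi(\xi))-\tilde\chi(\xi)-\nabla w_{\varepsilon_2}\big)$$
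is. Near $z$ we have $|\tilde\chi-v|\le\varepsilon_2/2$, and so $|t-t_0|\le\eta\varepsilon_1$ by (3).

By Lemma 2.4(b) and (c), near $z$ we have $|t_0|\ge\frac32\varepsilon_1$ and $|\hat t_0-\tau|\le\eta$ for a fixed unit vector $\tau$. Also $|t-c/\kappa|\le\eta\varepsilon_1$ near $z$. Hence, near $z$,
$$|t|\ge\varepsilon_1,\qquad|\hat t-\tau|\le3\eta,\qquad|\hat c-\tau|\le5\eta .$$
Let $\mu=\Pi\hat c$ at one such point. Then $|\mu|\le1$, and (7) for $\chi^-$ gives $|L\mu-\tau|\le6\eta$.

*Step 3: a displacement in this direction is expanded.* Take a scale $\varepsilon_3\le\varepsilon_2$ so small that $\mathcal N(2\varepsilon_3)\subset B_0$, the estimates of Step 2 hold on $\mathcal N(2\varepsilon_3)$, and $e$ is $\eta$-Lipschitz there. Put $w=w_{\varepsilon_3}$, and choose $\xi_0\in\mathcal N(\varepsilon_3)$ with $|\tilde\chi(\xi_0)-w|\le\eta\varepsilon_3$. Let
$$\xi=\xi_0+\varepsilon_3\mu,\qquad y=\tilde\chi(\xi)-w,\qquad t=t(\xi).$$
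By (7), $|y-\varepsilon_3\tau|\le9\eta\varepsilon_3$. Therefore $|\hat y-\hat t|\le21\eta$, which gives
$$|y+\kappa t|\ge|y|+(1-21\eta)\kappa|t|.$$
On the other hand,
$$\Phi(\tilde\chi(\xi))-\Phi(w)=y+\kappa t+\nabla y-(\Phi(w)-w^-).$$
Since $|y|\le\varepsilon_2$, (3) and (6) bound each of the last two terms by $\nabla\varepsilon_2\le\eta\kappa|t|$. Thus
$$|\Phi(\tilde\chi(\xi))-\Phi(w)|\ge|y|+(1-23\eta)\kappa|t|>|y|.$$
This contradicts (1). □

### 2.5 An orbit on the corrected set

In the fast case put $e=0$ and $\tilde\chi=\chi$. In both cases, take a central ball $B\subset B_0$ on which $e$ is $\eta$-Lipschitz. On $B$ the map $\tilde\chi$ is continuous, and $|\tilde\chi(\xi)-\tilde\chi(\xi')|\ge|\xi-\xi'|/2$. For $\xi\in B$ let
$$M(\xi)=\min_{\zeta\in B^-}|\Phi(\tilde\chi(\xi))-\tilde\chi^-(\zeta)|,$$
and let $G(\xi)$ be an $H$-definable choice of minimizer. For each scale define
$$D_\varepsilon=\{\xi\in B:|\tilde\chi(\xi)-w_\varepsilon|\le\varepsilon\}.$$
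This set is closed, bounded and $H$-definable. It contains all points near $z$ and has diameter at most $4\varepsilon$. So $D_\varepsilon\subset\mathcal N(5\varepsilon)$.

**Lemma 2.6.** *For all sufficiently small scales $\varepsilon$, $G(D_\varepsilon)\subset D_\varepsilon^-$.*

**Proof.** We first show that $M\le\nabla\varepsilon/2$ on $D_\varepsilon$.

In the slow case, the choice $\zeta=\xi^-$ gives $M/\kappa\le|t|$. So $M/\kappa$ is negligible and $H$-definable. By Lemma 2.4(d), it is $\eta$-Lipschitz on $D_\varepsilon$ for small $\varepsilon$. It is at most $\varepsilon/4$ at some point of $D_\varepsilon$. By Lemma 2.3(a),
$$M\le(\tfrac14+4\eta)\kappa\varepsilon\le\nabla\varepsilon/2\quad\text{on }D_\varepsilon.$$

In the fast case, take $\xi_0\in B$ with $|\chi(\xi_0)-v|\le\varepsilon/10$, and use $\zeta=\xi_0^-$. For $\xi\in D_\varepsilon$,
$$M(\xi)\le|\Phi(\chi(\xi))-v^-|+\varepsilon^-/10\le2\varepsilon+\varepsilon^-/10\le\nabla\varepsilon/2 .$$

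In either case, for $\xi\in D_\varepsilon$,
$$|\tilde\chi^-(G(\xi))-w_\varepsilon^-|\le M(\xi)+|\tilde\chi(\xi)-w_\varepsilon|+\rho(w_\varepsilon)\le\varepsilon+\nabla\varepsilon=\varepsilon^-. \qquad\square$$

**Proof of Theorem 1.4.** By Lemma 2.4(b), $G$ is continuous near $z$. By transfer, each sufficiently small scale $\varepsilon$ has a time $n_\varepsilon$ such that, for $n\ge n_\varepsilon$:

- the section $D_{\varepsilon,n}$ is compact and contains $z_n$;
- $G_{n+1}$ maps $D_{\varepsilon,n+1}$ continuously into $D_{\varepsilon,n}$.

Fix one such scale $\varepsilon_*$. For each large $T$, run $y_{n-1}=G_n(y_n)$ backward from $y_T=z_T$ to time $n_{\varepsilon_*}$. By compactness and a diagonal argument, these orbits converge pointwise along a subsequence of $T$. The limit $y$ satisfies the same recursion.

For every small scale $\varepsilon$, the finite orbits lie in $D_{\varepsilon,n}$ whenever $\max(n_\varepsilon,n_{\varepsilon_*})\le n\le T$. Hence $y_n\in D_{\varepsilon,n}$ for all large $n$. By Lemma 2.4(b), every $H$-definable subset of $H^k$, or its complement, contains $D_\varepsilon$ for small $\varepsilon$. So $y$ decides every such set, and $y\in H^k$ by Lemma 2.1(a).

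But then the set $\{y\}$, of dimension $0<k$, meets every $\mathcal N(\varepsilon)$. This contradicts Lemma 2.4(b). We conclude that $v\in H^d$, so $(\theta,v)$ is tame.

Choose $\pi(x,n)\in\Gamma_n(x)$ as a definable function of $(\theta_n,v_{n+1})$. Its coordinates are bounded members of $H$, which gives part 1. For fixed $a$, the relation $a\in\Gamma_n(x)$ is a definable condition on $(\theta_n,v_{n+1})$, which gives part 2. □

## 3. STRUCTURE OF TAME FUNCTIONS

Following [8], call $f$ *exponentially representable* (ER) if $f(n)=\sum_ic_i\beta_i^n$, where $1>\beta_1>\beta_2>\dots>0$ and the series converges absolutely for large $n$.

**Lemma 3.1.** *(a) A finite tuple of sequences is tame if each is either a definable function of $n$, or is positive with $f(n-1)/f(n)$ a definable function of $n$.*

*(b) Every finite tuple of ER functions is polynomially tame.*

**Proof.** (a) Any maximal set $H$ as in Section 2.1 contains $n$, and hence all definable functions of $n$. It contains the sequences of the second kind by Lemma 2.1(b).

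(b) Consider the sums $\sum_{\beta\in S}c_\beta\beta^n$ that converge absolutely for large $n$, where $S\subset(0,1]$ contains no infinite strictly increasing sequence. This class contains the constants and the ER functions, and is closed under shifts and linear combinations. Every sequence in such an $S$ has a nonincreasing subsequence. So a product set $SS'$ has the same property as $S$, and the class is closed under products.

If the coefficients of such a sum do not all vanish, there is a largest $\beta$ with $c_\beta\ne0$. By dominated convergence the sum is asymptotic to $c_\beta\beta^n$, so its sign is eventually constant. □

By (a), the functions
$$(1+\alpha n)^{-\nu},\quad(1+n^2)^{-1},\quad\beta^n(1+n)^{-\nu},\quad n\beta^n,\quad\exp(-n^2),\quad1/n!$$
are jointly tame in $\mathbb R_{\exp}$. These include all the examples that [8, Section 3] lists as falling outside its class. Whenever they are summable, Theorem 1.4 applies to them in the four models of Example 1.2. For instance, every finite risk-sensitive MDP with summable hyperbolic discounting has an N-stationary optimal policy.

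Part (b) recovers the existence theorem of [8]. It also covers sums of ER criteria without the ordering condition of [8, Remark 2.7].

**Lemma 3.2.** *If $f>0$ is not polynomially tame, there is a homogeneous polynomial $Q$ such that $Q(f(n),\dots,f(n+\ell))$ is positive infinitely often and negative infinitely often.*

**Proof.** Suppose there is none. If a sequence $s_n$ arises in this way from a homogeneous polynomial, so does $s_{n+1}-s_n$. Hence $s$ is eventually monotone, and its sign is eventually constant.

A polynomial in consecutive ratios $f(n-1)/f(n)$ becomes a homogeneous polynomial in values of $f$ after multiplication by a positive monomial. So the ratio sequence is polynomially tame. A maximal set $H$ containing it also contains $f$, by Lemma 2.1(b). This is a contradiction. □

## 4. DISCOUNT FUNCTIONS WITH NO CONVERGENT OPTIMAL POLICY

We now show that games and robust MDPs detect every failure of polynomial tameness.

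**Lemma 4.1.** *Let $Q(y_0,\dots,y_\ell)$ be homogeneous of degree $D\ge1$, with $\ell\ge1$. There is a finite zero-sum stochastic game with a state $x_1$ at which player 1 alone chooses between two actions, and an integer $j$, with the following property. For every positive summable $f$, the values of the two actions at time $n$ differ by a positive multiple of*
$$Q(f(n+j),\dots,f(n+j+\ell)).$$
*There is also a semialgebraic robust MDP with this property.*

**Proof.** *Games.* Call a function $\psi$ on $(0,\infty)^{\ell+1}$ *realizable* if, for some finite game, state $x$ and delay $j$,
$$v_n(x)=\psi(f(n+j),\dots,f(n+j+\ell))\quad\text{for all }n\text{ and }f.$$
Delays can be equalized by prefixing states with zero reward. The coordinate $y_i$ is realized by a path that pays $1$ after $i$ steps and nothing otherwise. Scaling rewards, exchanging the players and tossing a coin show that the realizable functions form a vector space.

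Let $s=\sum_iy_i$, and let $\mathcal A$ be the space of bounded functions $g$ for which $sg$ is realizable. It contains $1$ and each $y_i/s$. If $g\in\mathcal A$ and $|g|\le1/2$, one simultaneous move realizes
$$\operatorname{val}\begin{pmatrix}s(1+g)&0\\0&s(1-g)\end{pmatrix}=\frac{s(1-g^2)}2 .$$
So $\mathcal A$ is closed under squares, and hence under products. Therefore $sQ(y/s)=Q(y)/s^{D-1}$ is realizable. At $x_1$, let player 1 choose between this game and an absorbing state with zero reward.

*Robust MDPs.* Let $\psi(y)=Q(y)/\|y\|_2^{D-1}$, with $\psi(0)=0$. On the unit sphere, the Hessian of $\psi$ is bounded and annihilates $y$, while the Hessian of $\|y\|_2$ is the orthogonal projection onto $y^\perp$. So $\psi+C\|\cdot\|_2$ is convex for large $C$. Thus $C\|\cdot\|_2$ and $\psi+C\|\cdot\|_2$ are the support functions of compact convex semialgebraic sets $K_0$ and $K_1$. Choose $R>0$ with $K_0\cup K_1\subset[-R,R]^{\ell+1}$.

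Introduce states $(i,\pm)$ that begin paths paying $\pm1$ after $i$ steps. Under action $a\in\{0,1\}$ at $x_1$, the adversary picks $b\in K_a$. The next state is $(i,\pm)$ with probability $(1\mp b_i/R)/(2\ell+2)$. With $y=(f(n+1),\dots,f(n+1+\ell))$, action $a$ has value
$$-\frac{\max_{b\in K_a}\langle b,y\rangle}{R(\ell+1)} .$$
The two values differ by $\psi(y)/(R(\ell+1))$. □

**Proof of Theorem 1.5.** By Theorem 1.4, applied to each player in the case of games, 1 implies 2 and 3. Clearly 3 implies 4.

Suppose 1 fails. Take $Q$ from Lemma 3.2, and either model from Lemma 4.1. Add an initial state with zero reward, which moves to $x_1$ with probability $1/2$ and otherwise repeats. Then $x_1$ is visited at time $n\ge1$ with probability $2^{-n}$, whatever the play.

If a Markov policy gives the worse action positive probability at any such time, a conserving opponent holds its payoff strictly below the value. So every optimal Markov policy takes each of the two actions with probability one infinitely often. Both 2 and 4 fail. □

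Three examples mark the limits of the theory.

**Example 4.2 (mixtures of geometric discounts can fail).** Let
$$f(n)=\frac{2+\cos\log(n+1)}{(n+1)^2}=\int_0^\infty \exp(-(n+1)s)\,s\Big(2+\operatorname{Re}\frac{s^{-\mathrm i}}{\Gamma(2-\mathrm i)}\Big)ds ,$$
where $\Gamma$ is Euler's function. Since $|\Gamma(2-\mathrm i)|^2=2\pi/\sinh\pi>1/4$, we have $f(n)=\int\beta^nd\mu(\beta)$ for a measure $\mu$ with positive density on $(0,1)$. So $f$ is decreasing and has a decreasing discount rate.

It is not polynomially tame, because any $H$ containing it would contain the oscillating sequence $(n+1)^2f(n)$. By Theorem 1.5, optimal play fails to converge in some finite game.

Ordinary finite MDPs cannot detect this. Take a stationary policy that is optimal for all $\beta$ near $1$ [5]. Under $f$, the gain from a one-step deviation at time $n$ is $\int\beta^nA(\beta)\,d\mu$, where $A(\beta)$ is the corresponding gain under the constant factor $\beta$. The rational function $A$ is either identically zero or negative near $1$. So the gain is nonpositive for large $n$, and the policy is optimal from some time on.

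**Example 4.3 (the tail need not be optimal for any constant factor).** In Lemma 4.1 take
$$Q=2y_0(y_0-2y_1+y_2)-3(y_0-y_1)^2 .$$
For $f(n)=\beta^n$ it equals $-(1-\beta)^2\beta^{2n}<0$. For $f(n)=(1+\alpha n)^{-\nu}$ with $1<\nu<2$, it is asymptotic to $\nu(2-\nu)f(n)^2/n^2>0$. The action eventually required by this hyperbolic discount is therefore strictly suboptimal for every constant discount factor. The method of [8, 10], which selects the tail among policies optimal for a constant factor, cannot find it.

**Example 4.4 (convergence cannot be improved to N-stationarity in games).** Consider a state whose continuation values at time $n$ form the matrix $\operatorname{diag}(f(n+1),f(n+2))$, and precede it by the repeating initial state used above. The unique optimal mixed action gives the first row probability $f(n+2)/(f(n+1)+f(n+2))$. This is eventually constant only if $f$ is eventually geometric. So the failure of N-stationarity found in [1] occurs for every other positive summable discount function.
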